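# Convergence of MPEC Methods for Sparsity Constrained Minimization without Rank or Kurdyka–Łojasiewicz Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Ghanem proposed an exact penalty method and an alternating direction method for minimizing a convex function subject to $\|Ax\|_0\le k$. Their convergence theorem for the latter assumes a Lipschitz objective, a matrix of full row rank and bounded iterates, and it relies on the Kurdyka–Łojasiewicz (KL) property. We prove that every run of the unmodified method with bounded primal iterates converges to a KKT point, for every finite convex objective, every matrix and every positive penalty parameter. Boundedness follows from a condition on the data. We bound the multipliers explicitly and show that only $o(\epsilon^{-4/3})$ iterates have KKT residual above $\epsilon$. The trajectory has finite length, and the count drops to $o(\epsilon^{-1})$, if the limit is strictly complementary or the objective is strongly convex or piecewise linear-quadratic. We also prove convergence of the exact penalty method without the KL property and correct its penalty threshold.

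**Keywords:** Sparsity Constraint, MPEC, Alternating Direction Method, Bounded Multipliers, Finite Length

## 1. Introduction

The subject of this paper is the problem
$$\min_{x}\ f(x)\quad\text{s.t.}\quad \|Ax\|_0\le k, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex, $A\in\mathbb R^{m\times n}$ is arbitrary and $0\le k<m$ is an integer. Feature selection and trend filtering have this form. So does piecewise constant estimation on a graph, where the rows of $A$ are dependent as soon as the graph has a cycle.

Yuan and Ghanem (2016) rewrote (1) as a mathematical program with equilibrium constraints (MPEC) and derived two algorithms, MPEC-EPM and MPEC-ADM. They assume that $f$ is Lipschitz and $\operatorname{rank}A=m$. Their main convergence theorem states that a run of MPEC-ADM with bounded $x^t$ has finite length and converges to a KKT point. Its proof also takes the Lagrangian to be semi-algebraic.

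**Challenges and Contributions:** Three obstacles stand in the way of a general theorem.

**(a)** The multipliers never decrease, so they must be bounded by a separate argument. The original analysis infers this from a property of local minimizers of the Lagrangian when *all* multipliers are large. Iterates need not be local minimizers, and some multipliers may stay small, so that inference is incomplete. We prove an explicit bound for every $A$ and every penalty parameter (Lemma 4).

**(b)** The Lagrangian can increase along the iterates, and a convex function need not have the KL property. We prove convergence of the whole sequence without the KL, rank and Lipschitz assumptions (Theorem 6, the main result). Theorem 3 does the same for MPEC-EPM, and Lemma 2 derives boundedness of the iterates from the data.

**(c)** The original theorem gives no rate. We obtain an $O(\epsilon^{-2})$ bound with explicit constants and an asymptotic $o(\epsilon^{-4/3})$ bound. Theorem 8 gives finite length and $o(\epsilon^{-1})$ in three cases. Outside them we do not prove finite length of $x^t$ for the unmodified method, but a simple safeguard ensures it (Corollary 9).

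**Organization and Notations:** Section 2 reviews earlier work. Sections 3 and 4 analyze the two algorithms, Section 5 discusses the results, and Section 6 concludes.

The rows of $A$ are $a_j^\top$, and $A_T$ is the submatrix with rows in $T$. The product $\odot$ and the absolute value act entrywise. We write $N_C$ for the normal cone, $K=k+1$ and $\Delta z^t=z^t-z^{t-1}$. The sum of the $m-k$ smallest entries of $|Ax|$ is $\tau(x)$, so $x$ is feasible exactly when $\tau(x)=0$. Set $\sigma(A)=\min_{\|c\|=1}\|A^\top c\|$ and
$$\delta(A)=\min\{\operatorname{dist}(a_j,V):\ V\text{ is spanned by a subset of the rows},\ a_j\notin V\},$$
with $\delta(0)=\infty$. Then $\delta(A)>0$ and $\delta(A)\ge\sigma(A)$ for every $A$.

We often use the following standard fact. If $\phi$ is convex and $z^+$ minimizes $\phi+\frac\mu2\|\cdot-z\|^2$, then for every $q$,
$$\phi(z^+)-\phi(q)\le\tfrac\mu2\big(\|z-q\|^2-\|z^+-q\|^2-\|z^+-z\|^2\big). \tag{2}$$

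## 2. Related Work

The relevant literature falls into four groups.

**Exact penalties.** The function $\tau$ is now known as the trimmed lasso penalty (Gotoh et al., 2018). Yagishita and Gotoh (2022) prove its exactness at directional stationary points for arbitrary $A$. Limits of MPEC-EPM need only be blockwise optimal, so that result does not cover them. Convergence of iterations of this type is known under the KL property (Attouch et al., 2010; Banert and Boţ, 2016).

**Alternating directions for complementarity formulations.** **(a)** Yuan and Ghanem (2018) treat an $\ell_0$ regularized model. They obtain KKT cluster points by assuming bounded multipliers with square summable increments. **(b)** Xie and Shanbhag (2017) either impose conditions on the multiplier and penalty sequences or obtain perturbed KKT points.

**General nonconvex alternating direction methods.** **(a)** Li and Pong (2015) require a smooth term, a surjective map and a large penalty. **(b)** Yuan (2024) relaxes smoothness, keeps surjectivity, and obtains $O(\epsilon^{-3})$ iterations with a growing penalty. **(c)** Lin et al. (2026) allow arbitrary linear maps and obtain $O(\epsilon^{-2})$. They need prox-regular data, a subtransversality condition and a large penalty, and they use the KL property for convergence of the whole sequence. The feasible set of (1) is in general not prox-regular.

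**Length without the KL property.** Bounded proximal sequences of a *fixed* convex function have finite length (Daniilidis et al., 2015), by an argument going back to Manselli and Pucci (1991). Daniilidis et al. (2018) extend the argument to $\lambda$-curves. Our Lemma 7 is a discrete version of their theorem and follows their proof.

None of these results controls the multipliers of MPEC-ADM or yields its convergence for a general convex objective.

## 3. Exact Penalty Method

### 3.1 Non-Separable Reformulation and Algorithm

Let $\Theta=\{u:\|u\|_\infty\le1,\ \|u\|_1\le k\}$. A point $x$ is feasible for (1) exactly when $\|Ax\|_1=\langle Ax,u\rangle$ for some $u\in\Theta$. The penalty function is
$$\mathcal J(x,u)=f(x)+\rho\big(\|Ax\|_1-\langle Ax,u\rangle\big).$$

> **Algorithm 1 (MPEC-EPM).** Choose $x^0$, $u^0\in\Theta$ and $\rho,\mu>0$. For $t=1,2,\dots$:
>
> (S.1) $x^t=\arg\min_x\ \mathcal J(x,u^{t-1})+\frac\mu2\|x-x^{t-1}\|^2$.
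>
> (S.2) $u^t=\arg\min_{u\in\Theta}\ \mathcal J(x^t,u)+\frac\mu2\|u-u^{t-1}\|^2$.
>
> (S.3) Increase $\rho$ if desired, finitely many times in total.

The original version starts at zero and periodically doubles $\rho$ up to $L/\sigma(A)$, where $L$ is the Lipschitz constant of $f$.

### 3.2 Theoretical Analysis

The first two lemmas serve both algorithms. Lemma 1 replaces the rank assumption. Its constant is an unnormalized form of the $\delta$-distance of Brunsch and Röglin (2013), and its proof selects a conformal elementary vector in the sense of Rockafellar (1969).

**Lemma 1.** *If $c\odot Ax\ge0$ and $(Ax)_j\ne0$, then $|c_j|\le\|A^\top c\|/\delta(A)$.*

**Proof.** Let $s=\operatorname{sign}(Ax)$. Consider the polyhedron of all $z\in\operatorname{range}A^\top$ with
$$s_ja_j^\top z=1,\qquad s_ia_i^\top z\ge0\ \text{ if }s_i\ne0,\qquad a_i^\top z=0\ \text{ if }s_i=0 .$$
It contains a multiple of the projection of $x$ onto $\operatorname{range}A^\top$, and it contains no line. Hence it has a vertex $z$.

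Let $V$ be the span of the rows orthogonal to $z$. Since $z$ is a vertex, $V$ and $a_j$ span $\operatorname{range}A^\top$. So $V$ is the hyperplane of $\operatorname{range}A^\top$ orthogonal to $z$, and $1/\|z\|=\operatorname{dist}(a_j,V)\ge\delta(A)$. Every term $c_ia_i^\top z$ is nonnegative, and the $j$th equals $|c_j|$. Thus $|c_j|\le\langle A^\top c,z\rangle\le\|A^\top c\|/\delta(A)$. ∎

**Lemma 2.** *Suppose that $f$ is bounded below and that $\{x:\|Ax\|_0\le k,\ f(x)\le f(0)\}$ is bounded. Let $x^t$ minimize $f+p_t+\frac\mu2\|\cdot-x^{t-1}\|^2$, where $p_t$ is convex, $p_t(0)=0$ and $p_t\ge\eta\tau$ for a fixed $\eta>0$. Then $X=\{x:f(x)+\eta\tau(x)\le f(0)\}$ is bounded, and*
$$\|x^t\|\le\max\Big\{\|x^0\|,\ \sup_{x\in X}\|x\|\Big\}.$$

**Proof.** Suppose that $z_i\in X$, $\|z_i\|\to\infty$ and $z_i/\|z_i\|\to d$. The values $\tau(z_i)$ are bounded, so $\tau(d)=0$ by continuity and homogeneity. Since $f(z_i)\le f(0)$, convexity gives $f(sd)\le f(0)$ for all $s\ge0$. This contradicts the hypothesis, so $X$ is bounded. By (2) with $q=0$, either $x^t\in X$ or $\|x^t\|<\|x^{t-1}\|$. ∎

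Lemma 2 applies to Algorithm 1 with $\eta$ equal to the initial penalty. In the next theorem $\rho$ is the final penalty.

**Theorem 3 (Convergence of MPEC-EPM).** *Assume that $x^t$ is bounded.*

*(i) The sequence $(x^t,u^t)$ converges to a point $(x^*,u^*)$ that minimizes $\mathcal J$ in each block separately, and $\mathcal J(x^t,u^t)-\mathcal J(x^*,u^*)=o(1/t)$.*

*(ii) Let $L$ bound the norms of the subgradients of $f$ at $x^*$. If $\rho\,\delta(A)>KL$ or $\rho\,\sigma(A)>\sqrt K L$, then $\|Ax^*\|_1=\langle Ax^*,u^*\rangle$. The limit is then a KKT point of the MPEC with multiplier $\rho$.*

**Proof.** (i) Discard the iterations before $\rho$ becomes constant, and put $\mathcal J_t=\mathcal J(x^t,u^t)\ge f(x^t)$. By (2),
$$\mathcal J_t+\mu\|\Delta u^t\|^2\le\mathcal J(x^t,u^{t-1})\le\mathcal J_{t-1}-\mu\|\Delta x^t\|^2 .$$
So $\mathcal J_t$ decreases to a finite limit $\mathcal J^*$, and the steps are square summable. Let $(x^*,u^*)$ be a cluster point. It has value $\mathcal J^*$, and passing to the limit in (2) shows that it is blockwise optimal.

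The point $u^t$ maximizes $\langle\xi^t,\cdot\rangle$ on $\Theta$, where $\xi^t=\rho Ax^t-\mu\Delta u^t$. Since $\Theta$ is a polytope, every maximizer of a linear form close enough to $\rho Ax^*$ also maximizes $\langle Ax^*,\cdot\rangle$. Hence $\mathcal J(x^*,u^t)=\mathcal J^*$ whenever $t$ is large and $x^t$ lies in a fixed small ball around $x^*$. For such $t$, (2) gives
$$0\le\mathcal J_{t+1}-\mathcal J^*\le\mathcal J(x^{t+1},u^t)-\mathcal J(x^*,u^t)\le\tfrac\mu2\big(\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2\big).$$
The iterates therefore remain in the ball and converge to $x^*$. The monotone sequence $\mathcal J_t-\mathcal J^*$ is summable, so it is $o(1/t)$.

For $u^t$ we argue backward in time. By polyhedrality there is $\varepsilon>0$ such that $2u-u^*\in\Theta$ whenever $u\in\Theta$ and $\|u-u^*\|\le\varepsilon$. If $\|u^t-u^*\|\le\varepsilon$, it follows that $\langle\xi^t,u^t-u^*\rangle\le0$. Thus
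$$\mu\langle\Delta u^t,u^t-u^*\rangle\ge\mathcal J(x^t,u^*)-\mathcal J_t\ge\mathcal J^*-\mathcal J_t,$$
and consequently
$$\|u^{t-1}-u^*\|^2\le\|u^t-u^*\|^2+\zeta_t,\qquad \zeta_t=\tfrac2\mu(\mathcal J_t-\mathcal J^*)+\|\Delta u^t\|^2 .$$
The $\zeta_t$ are summable. Fix $t$ with $\sum_{i>t}\zeta_i<\varepsilon^2$, and apply the last inequality backward from times $N\to\infty$ along which $u^N\to u^*$. This gives $\|u^t-u^*\|^2\le\sum_{i>t}\zeta_i$, so $u^t\to u^*$.

(ii) Optimality in $x$ provides $s\in\partial\|\cdot\|_1(Ax^*)$ such that $c=\rho(s-u^*)$ satisfies $\|A^\top c\|\le L$. Also $c\odot Ax^*\ge0$. Suppose that $Ax^*$ is nonzero at $K$ indices. Over these indices, $\sum|c_j|\ge\rho(K-k)=\rho$. So one of them has $|c_j|\ge\rho/K$, and $\|c\|\ge\rho/\sqrt K$. By Lemma 1 and the definition of $\sigma(A)$, both conditions on $\rho$ fail.

Hence $\|Ax^*\|_0\le k$, and optimality in $u$ gives $\langle Ax^*,u^*\rangle=\|Ax^*\|_1$. ∎

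**Remark.** The factor $\sqrt K$ cannot be reduced. Take $A=I$, $m=n=K\ge2$ and $f(x)=L\|x-\mathbf 1\|$. The infeasible pair $(\mathbf 1,\frac kK\mathbf 1)$ is a fixed point for every $\rho\le\sqrt KL$.

It is reached from zero if an initial penalty $\rho<L/\sqrt K$ is kept long enough. Indeed, by symmetry $x^t=s_t\mathbf 1$ and $u^t=\omega_t\mathbf 1$ with $0\le\omega_t\le k/K$. The slope of $s\mapsto\mathcal J(s\mathbf 1,u^t)$ is at most $\rho K-L\sqrt K<0$ on $(0,1)$ and positive on $(1,\infty)$. So $s_t$ reaches $1$, and $\omega_t$ reaches $k/K$, in finitely many steps. The original cap $L/\sigma(A)$ therefore does not guarantee a feasible limit.

## 4. Alternating Direction Method

### 4.1 Separable Reformulation

Let $\Omega=\{v\in[0,1]^m:\langle\mathbf 1,v\rangle\ge m-k\}$. A point $x$ is feasible for (1) exactly when $|Ax|\odot v=0$ for some $v\in\Omega$. The KKT conditions, with multiplier $\pi\ge0$, are
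$$0\in\partial\big(f+\langle\pi\odot v,|A\,\cdot|\rangle\big)(x),\qquad 0\in\pi\odot|Ax|+N_\Omega(v),\qquad |Ax|\odot v=0. \tag{3}$$
The *KKT residual* is the sum of $\||Ax|\odot v\|$ and the distances from $0$ to the two sets in (3).

### 4.2 Optimization Framework

The augmented Lagrangian is
$$\mathcal L(x,v,\pi)=f(x)+\langle\pi,|Ax|\odot v\rangle+\tfrac\alpha2\||Ax|\odot v\|^2 .$$

> **Algorithm 2 (MPEC-ADM).** Choose $x^0$, $v^0\in\Omega$, $\alpha,\mu,\eta>0$ and $\pi^0\ge\eta\mathbf 1$. For $t=1,2,\dots$:
>
> (S.1) $x^t=\arg\min_x\ \mathcal L(x,v^{t-1},\pi^{t-1})+\frac\mu2\|x-x^{t-1}\|^2$.
>
> (S.2) $v^t=\arg\min_{v\in\Omega}\ \mathcal L(x^t,v,\pi^{t-1})+\frac\mu2\|v-v^{t-1}\|^2$.
>
> (S.3) $\pi^t=\pi^{t-1}+\alpha|Ax^t|\odot v^t$.

The original starting point is $(0,\mathbf 1,\eta\mathbf 1)$. Lemma 2 applies because $\pi^t\ge\eta\mathbf 1$ and $\langle v,|Ax|\rangle\ge\tau(x)$ for $v\in\Omega$. Write
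$$y^t=|Ax^t|,\qquad r^t=y^t\odot v^t,\qquad S_t=\operatorname{supp}v^t,\qquad \mathcal L_t=\mathcal L(x^t,v^t,\pi^t),$$
and let $\operatorname{Res}_t$ be the KKT residual of $(x^t,v^t,\pi^t)$. We record three properties.

**(a) $x$-Subproblem.** Put $w^t=v^{t-1}\odot(\pi^{t-1}+\alpha v^{t-1}\odot y^t)$ and $\phi_t(x)=f(x)+\langle w^t,|Ax|\rangle$. The optimality condition of (S.1) is
$$-\mu\Delta x^t\in\partial\phi_t(x^t). \tag{4}$$
So (2) holds with $\phi=\phi_t$, $z=x^{t-1}$ and $z^+=x^t$. Moreover $\operatorname{supp}w^t=S_{t-1}$, and (S.3) gives
$$w^t-\pi^t\odot v^t=-\Delta v^t\odot(\pi^t+\alpha v^{t-1}\odot y^t). \tag{5}$$

**(b) $v$-Subproblem.** By (S.3), the optimality condition of (S.2) is
$$-\pi^t\odot y^t-\mu\Delta v^t\in N_\Omega(v^t). \tag{6}$$

**(c) Descent with an error.** Applying (2) to both subproblems and then updating $\pi$ gives
$$\mathcal L_t+\mu\|\Delta x^t\|^2+\mu\|\Delta v^t\|^2\le\mathcal L_{t-1}+\alpha\|r^t\|^2. \tag{7}$$

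### 4.3 Theoretical Analysis

In this subsection $\|x^t\|\le R$ for all $t$. Let $L$ bound the norms of the subgradients of $f$ on that ball; such a bound exists because $f$ is finite and convex. Define
$$Y=R\max_j\|a_j\|,\qquad M=\frac{L+2\mu R}{\delta(A)},\qquad G=\mathcal L_0-\min_{\|x\|\le R}f(x).$$

To bound the multipliers we read (6) as a step of online gradient descent (Zinkevich, 2003) and compare it with a rounding of the previous iterate. The accumulated loss is at least quadratic in $\pi$, while the loss of the rounded points is at most linear.

**Lemma 4 (Boundedness of the multipliers).** *For all $t$,*
$$\|\pi^t\|\le B:=2\sqrt m\,K^3M\Big(2+\frac{\alpha KY^2}{\mu}\Big)+\Big(\|\pi^0\|^2+\alpha\mu m+\frac{2\alpha K^4MYG}{\mu}\Big)^{1/2}.$$
*Consequently $\sum_{t\ge1}\|r^t\|_1\le\sqrt mB/\alpha$, and $\Delta x^t$ and $\Delta v^t$ are square summable.*

**Proof.** Fix $N$. Since $\Delta\pi^t=\alpha r^t\ge0$ and $r^t_j\le Y$, summing (S.3) and (7) gives
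$$\alpha\sum_{t=1}^N\|r^t\|_1\le\|\pi^N\|_1,\qquad \mu\sum_{t=1}^N\big(\|\Delta x^t\|^2+\|\Delta v^t\|^2\big)\le G+Y\|\pi^N\|_1. \tag{8}$$

(i) Let $D_t\in[0,m]$ be the squared distance from $v^t$ to the set of binary vectors with exactly $m-k$ ones. Let $I_t$ index $m-k$ largest entries of $v^{t-1}$. Its indicator vector $\bar v$ lies in $\Omega$ and satisfies $\|v^{t-1}-\bar v\|^2=D_{t-1}$. By (6),
$$\langle\pi^t\odot y^t,v^t-\bar v\rangle\le\mu\langle\Delta v^t,\bar v-v^t\rangle\le\tfrac\mu2\big(\|v^{t-1}-\bar v\|^2-\|v^t-\bar v\|^2\big).$$
Therefore
$$\langle\pi^t,r^t\rangle\le\sum_{j\in I_t}\pi^t_jy^t_j+\tfrac\mu2(D_{t-1}-D_t). \tag{9}$$

(ii) The $K$ smallest entries of $v^{t-1}$ sum to at least $(m-k)-(m-K)=1$. Hence $v_j^{t-1}\ge1/K$ for $j\in I_t$.

Suppose that $j\in I_t$ and $y^t_j>0$. By (4), there is $s\in\partial\|\cdot\|_1(Ax^t)$ with $\|A^\top(w^t\odot s)\|\le L+2\mu R$. Lemma 1 gives $w^t_j\le M$, so
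$$\pi^t_j\le\pi^{t-1}_j+\alpha y^t_j\le K^2w^t_j\le K^2M .$$
Next, $1\le2u+\max(1-u,0)^2$ for every $u\ge0$. Taking $u=Kv^t_j$ and using $Kv_j^{t-1}\ge1$ yields $1\le2Kv^t_j+K^2(\Delta v^t_j)^2$. Thus every $j\in I_t$ satisfies
$$\pi^t_jy^t_j\le K^3M\big(2r^t_j+KY(\Delta v^t_j)^2\big). \tag{10}$$

(iii) We have $2\alpha\langle\pi^t,r^t\rangle=2\langle\pi^t,\Delta\pi^t\rangle\ge\|\pi^t\|^2-\|\pi^{t-1}\|^2$. Sum (9) and insert (10) and (8):
$$\|\pi^N\|^2\le\|\pi^0\|^2+\alpha\mu m+\frac{2\alpha K^4MYG}{\mu}+2K^3M\Big(2+\frac{\alpha KY^2}{\mu}\Big)\|\pi^N\|_1 .$$
Since $\|\pi^N\|_1\le\sqrt m\|\pi^N\|$, this quadratic inequality gives $\|\pi^N\|\le B$. The other claims follow from (8). ∎

Summability of $y^t_jv^t_j$ says little about $y_j^t$ when $v_j^t$ is small. The next lemma removes the factor $v_j^t$ whenever it is positive.

**Lemma 5.** *The sequence*
$$e_t=\|\Delta v^t\|+\tfrac1\mu\|\Delta w^t\|+\sum_{j\in S_t}y^t_j\qquad(t\ge2)$$
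*is summable.*

**Proof.** Put $\ell^t=\pi^t\odot y^t/\mu$. By (6), $v^t$ is the projection of $v^{t-1}-\ell^t$ onto $\Omega$. Hence
$$v^t_j=\min\big\{1,\max\{0,\ v^{t-1}_j-\ell^t_j+\theta_t\}\big\}, \tag{11}$$
where $\theta_t\ge0$, and $\theta_t=0$ unless $\langle\mathbf 1,v^t\rangle=m-k$.

(i) Formula (11) implies $v^{t-1}_j-v^t_j\le\ell^t_j$. Therefore
$$(v^{t-1}_j)^2-(v^t_j)^2=2v^t_j(v^{t-1}_j-v^t_j)+(\Delta v^t_j)^2\le\tfrac{2B}\mu r^t_j+(\Delta v^t_j)^2 .$$
The right side is summable by Lemma 4. A bounded sequence with summable decreases has bounded variation, so $(v^t_j)^2$ has bounded variation and $v^t\to v^*\in\Omega$.

Let $S=\operatorname{supp}v^*$, so that $|S|\ge m-k$. For $j\in S$, the entry $v^t_j$ is eventually bounded away from zero. Hence $|\Delta v^t_j|$ and $y^t_j=r^t_j/v^t_j$ are summable, and so is
$$b_t=\sum_{i\in S}\big(\ell^t_i+|\Delta v^t_i|\big).$$

(ii) Let $j\notin S$, and let $t$ be large enough that $S\subseteq S_t$. Suppose that $j\in S_t$. We claim that $\theta_t\le b_t$. If $\theta_t>0$, then $\sum_{i\in S}v^t_i<m-k\le|S|$, so some $i\in S$ has $0<v^t_i<1$. For this index, (11) gives $\theta_t=\ell^t_i+\Delta v^t_i\le b_t$, as claimed.

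Now (11) at index $j$ gives $\Delta v^t_j+\ell^t_j\le b_t$. If instead $j\notin S_t$, then $\Delta v^t_j\le0$. In both cases
$$\Delta v^t_j+\mathbf 1_{\{j\in S_t\}}\,\ell^t_j\le b_t .$$
So the increases of $v^t_j$ are summable, and $v_j^t$ has bounded variation. Summing the inequality also shows that $\mathbf 1_{\{j\in S_t\}}\ell^t_j$ is summable, and we have $y^t_j\le\mu\ell^t_j/\eta$.

(iii) The bounded sequences $\pi^t$ and $v^t$ have bounded variation, and the right side of (5) is summable. Hence $w^t$ has bounded variation. ∎

**Theorem 6 (Convergence of MPEC-ADM).** *Let $f$ be finite and convex, let $A$ be any matrix, and let $\alpha,\mu,\eta>0$ be arbitrary. Assume that $x^t$ is bounded, as it is under the hypothesis on $f$ in Lemma 2.*

*(i) We have $\sum_t(\|\Delta v^t\|+\|\Delta\pi^t\|)<\infty$, and the total sparsity violation satisfies $\sum_{t\ge1}\tau(x^t)\le\sqrt mB/\alpha$.*

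*(ii) The sequence $(x^t,v^t,\pi^t)$ converges to a KKT point $(x^*,v^*,\pi^*)$. The point $x^*$ is feasible and minimizes $f$ on $\ker A_S$, where $S=\operatorname{supp}v^*$. If $\|Ax^*\|_0=k$, it is a local minimizer of (1).*

*(iii) With $\Gamma=\mu+\|A\|(B+\alpha Y)$,*
$$\sum_{t\ge1}\operatorname{Res}_t^2\le\Big(\mu+\frac{\Gamma^2}\mu+\frac1\alpha\Big)\big(G+2\sqrt m\,YB\big),\qquad \sum_{t\ge1}\operatorname{Res}_t^{4/3}<\infty .$$
*In particular, the number of indices with $\operatorname{Res}_t>\epsilon$ is $o(\epsilon^{-4/3})$ as $\epsilon\to0$.*

**Proof.** (i) This follows from Lemmas 4 and 5, since $\tau(x^t)\le\|r^t\|_1$.

(ii) By (i) and (5), $v^t\to v^*$, $\pi^t\to\pi^*$ and $w^t\to w^*=\pi^*\odot v^*$. Let $x^*$ be a cluster point of $x^t$. Since $\Delta x^t$, $\Delta v^t$ and $r^t$ tend to zero, passing to the limit in (4) and (6) gives (3). Thus $x^*$ is feasible and minimizes $f+\langle w^*,|A\cdot|\rangle$, with value $f^*=f(x^*)$. In particular it minimizes $f$ on $\ker A_S$, and
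$$f(x^t)\ge f^*-\varepsilon_t,\qquad\text{where }\varepsilon_t=\langle w^*,y^t\rangle. \tag{12}$$
The $\varepsilon_t$ are summable by Lemma 5, because $S\subseteq S_t$ eventually. Put $\gamma_t=\phi_t(x^t)-f^*+\varepsilon_t\ge0$.

Lemma 5 also gives $\sum_{j\in S_t}y^t_j\to0$. Hence there are $\varrho>0$ and $t_0$ such that
$$t\ge t_0\ \text{ and }\ \|x^t-x^*\|\le\varrho\quad\Longrightarrow\quad A_{S_t}x^*=0. \tag{13}$$
For such $t$ we have $\phi_{t+1}(x^*)=f^*$, and (2) gives
$$\|x^{t+1}-x^*\|^2+\tfrac2\mu\gamma_{t+1}\le\|x^t-x^*\|^2+\tfrac2\mu\varepsilon_{t+1}. \tag{14}$$
We can choose $t_1\ge t_0$ to make $\|x^{t_1}-x^*\|^2+\frac2\mu\sum_{t>t_1}\varepsilon_t$ as small as we like. Once this quantity is at most $\varrho^2$, induction shows that it bounds $\|x^t-x^*\|^2$ and that (14) holds for all $t\ge t_1$. Therefore $x^t\to x^*$ and $\sum_t\gamma_t<\infty$.

If $\|Ax^*\|_0=k$, then $S$ is the whole zero set of $Ax^*$. All feasible points near $x^*$ then lie in $\ker A_S$, which proves local optimality.

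(iii) Relations (4), (5) and (6) give
$$\operatorname{Res}_t\le\mu\|\Delta x^t\|+\Gamma\|\Delta v^t\|+\|r^t\|. \tag{15}$$
The first bound follows from the Cauchy–Schwarz inequality, (8) and $\alpha\sum_t\|r^t\|^2\le\sqrt mYB$. For the second, it suffices by (i) to show that $\sum_t\|\Delta x^t\|^{4/3}<\infty$.

Put $h_t=\mathcal L_t-f^*$. We have
$$f(x^t)\le\mathcal L_t\le\mathcal L(x^t,v^{t-1},\pi^{t-1})+\alpha\|r^t\|^2\le\phi_t(x^t)+\alpha\|r^t\|^2 .$$
With (12), this gives $-\varepsilon_t\le h_t\le\gamma_t+\alpha\|r^t\|^2$. So both $h_t$ and $\hat h_t=h_{t-1}+\alpha\|r^t\|^2$ are absolutely summable. By (7), $\mu\|\Delta x^t\|^2\le\hat h_t-h_t$.

Let $\psi(u)=\operatorname{sign}(u)\sqrt{|u|}$ and $\beta_t=\psi(\hat h_t)-\psi(h_t)\ge0$. Since $\psi(u+c)-\psi(u)\le\sqrt{2c}$ for $c\ge0$,
$$\beta_t\le\psi(h_{t-1})-\psi(h_t)+\sqrt{2\alpha}\,\|r^t\| .$$
Thus $\beta_t$ is summable. Integrating $\psi'(u)=1/(2\sqrt{|u|})$ over $[h_t,\hat h_t]$ gives
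$$\mu\|\Delta x^t\|^2\le\hat h_t-h_t\le2\big(|\hat h_t|+|h_t|\big)^{1/2}\beta_t .$$
Hence $\|\Delta x^t\|^{4/3}\le(2/\mu)^{2/3}(|\hat h_t|+|h_t|)^{1/3}\beta_t^{2/3}$, which is summable by Hölder's inequality.

Finally, $\sum_t\epsilon^{4/3}\mathbf 1_{\{\operatorname{Res}_t>\epsilon\}}\to0$ by dominated convergence. ∎

It remains to study the length of $x^t$. The following geometric lemma adapts Lemma 3.1 and Theorem 3.5 of Daniilidis et al. (2018) to sequences.

**Lemma 7.** *Let $z^t$ be a bounded sequence in $\mathbb R^p$, and let $\lambda=1/(2p+2)$. Suppose that for all $i<j\le l$,*
$$\langle z^j-z^i,z^l-z^i\rangle\ge\tfrac12\|z^j-z^i\|^2-\lambda\|z^j-z^i\|\,\|z^l-z^i\|. \tag{16}$$
*Then $\sum_t\|\Delta z^t\|<\infty$.*

**Proof.** Let $\mathcal F$ be a finite $\frac12\sqrt\lambda$-net of the unit sphere. Fix $i$ with $\Delta z^{i+1}\neq0$. Taking $j=i+1$ in (16) gives $\|z^l-z^i\|\ge\frac14\|\Delta z^{i+1}\|$ for all $l>i$.

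The unit vectors $u_l=(z^l-z^i)/\|z^l-z^i\|$, $l>i$, have pairwise inner products at least $-\lambda$. By Carathéodory's theorem, each point of their convex hull is a convex combination of at most $p+1$ of them. Its squared norm is therefore at least $\frac1{p+1}-\lambda=\lambda$. Normalizing the point of least norm in the closed convex hull gives a unit vector whose inner product with every $u_l$ is at least $\sqrt\lambda$. So some $\xi\in\mathcal F$ satisfies
$$\langle\xi,z^l-z^i\rangle\ge\tfrac18\sqrt\lambda\,\|\Delta z^{i+1}\|\qquad\text{for all }l>i.$$

Each term of $W_i=\sum_{\xi\in\mathcal F}\inf_{l\ge i}\langle\xi,z^l\rangle$ is bounded and nondecreasing in $i$. The last display gives $W_{i+1}-W_i\ge\frac18\sqrt\lambda\|\Delta z^{i+1}\|$, and summation proves the lemma. ∎

The functions $\phi_t$ change with $t$, so we apply the lemma after adding a coordinate that records their accumulated change.

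**Theorem 8 (Finite length).** *In the setting of Theorem 6, assume one of the following:*

*(a) $S_t$ is eventually constant. This holds if $v^*+|Ax^*|>0$ entrywise, and in particular if $\|Ax^*\|_0=k$.*

*(b) $f$ is strongly convex.*

*(c) $f$ is piecewise linear-quadratic.*

*Then $(x^t,v^t,\pi^t)$ has finite length and $\sum_t\operatorname{Res}_t<\infty$. Hence only $o(\epsilon^{-1})$ indices have $\operatorname{Res}_t>\epsilon$.*

**Proof.** By Theorem 6(i) and (15), it suffices to show that $d_t=\|\Delta x^t\|$ is summable.

(a) If $v^*+|Ax^*|>0$, then (13) gives $S_t=S$ for large $t$. In general, consider only times after $S_t$ has become constant. Fix such times $i<j\le l$ and put
$$E=\sum_{t=i+1}^le_t,\qquad E'=\sum_{t=i+1}^je_t\le E.$$
Let $\bar w$ be the entrywise maximum of $w^{i+1},\dots,w^l$, and let $\bar\phi=f+\langle\bar w,|A\cdot|\rangle$. Let $q$ minimize $\bar\phi$ among $x^{i+1},\dots,x^l$.

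For $i<t\le l$, the vector $\bar w-w^t$ is supported on $S_t$ and has entries in $[0,\mu E]$. Therefore
$$\phi_t(q)\le\bar\phi(q)\le\bar\phi(x^t)\le\phi_t(x^t)+\mu Ee_t,$$
and (2) yields
$$\|x^t-q\|^2\le\|x^{t-1}-q\|^2+2Ee_t .$$
Summing over the steps after the index of $q$ gives $\|x^l-q\|\le\sqrt2E$. Summing over $i<t\le j$ gives $\langle x^j-x^i,q-x^i\rangle\ge\frac12\|x^j-x^i\|^2-EE'$. Together,
$$\langle x^j-x^i,x^l-x^i\rangle\ge\tfrac12\|x^j-x^i\|^2-EE'-\sqrt2E\|x^j-x^i\|. \tag{17}$$

Let $\lambda=1/(2n+4)$ and $\Lambda=\sqrt2/\lambda$, and define
$$z^t=\Big(x^t,\ \Lambda\sum_{s=2}^te_s\Big)\in\mathbb R^{n+1}.$$
This sequence is bounded by Lemma 5. Add $\Lambda^2EE'$ to both sides of (17). Since $(\Lambda^2-1)EE'\ge\frac12(\Lambda E')^2$ and $\sqrt2E=\lambda\Lambda E\le\lambda\|z^l-z^i\|$, we obtain (16). Lemma 7 finishes this case.

(b) Let $\kappa>0$ be the modulus of strong convexity. Add the strong subgradient inequalities given by (4) for $\phi_t$ at $x^t$ and for $\phi_{t+1}$ at $x^{t+1}$, each evaluated at the other point:
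$$(\mu+\kappa)d_{t+1}^2\le\mu\langle\Delta x^t,\Delta x^{t+1}\rangle-\langle\Delta w^{t+1},\Delta y^{t+1}\rangle .$$
Thus $(\mu+\kappa)d_{t+1}\le\mu d_t+\mu\|A\|e_{t+1}$, and $d_t$ is summable.

(c) For an index set $T$, let
$$\Phi_T(x,\nu)=\big(\partial f(x)+A_T^\top\nu\big)\times\{A_Tx\}.$$
Its graph is a finite union of polyhedra (Rockafellar and Wets, 1998, Proposition 12.30). By Robinson (1981, Proposition 1), such a map has the following property: if $\zeta\in\Phi_T(x,\nu)$ is small enough, then $(x,\nu)$ is within $C\|\zeta\|$ of $\Phi_T^{-1}(0)$. There are finitely many $T$, so the constants can be chosen uniformly. Below, $C$ denotes constants independent of $t$.

Let $t$ be large and $T=S_t$. Then $S\subseteq T$, and $A_Tx^*=0$ by (13). So the minimum of $f$ on $\ker A_T$ is $f^*$. Write (4) as $-\mu\Delta x^t=g+A^\top(w^t\odot s)$ with $g\in\partial f(x^t)$ and $s\in\partial\|\cdot\|_1(Ax^t)$. Put $\nu=(w^t\odot s)_T$ and $\xi=g+A_T^\top\nu$.

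By (5), $w^t_j\le Ce_t$ for $j\notin T$. Hence $\|\xi\|\le C(d_t+e_t)$, while $\|A_Tx^t\|\le e_t$. So some $(\bar x,\bar\nu)\in\Phi_T^{-1}(0)$ lies within $C(d_t+e_t)$ of $(x^t,\nu)$. We have $f(\bar x)=f^*$, and convexity gives
$$\langle\nu-\bar\nu,A_Tx^t\rangle\le f(x^t)+\langle\nu,A_Tx^t\rangle-f^*\le\langle\xi,x^t-\bar x\rangle .$$
By (5) and $\|r^t\|\le e_t$, the middle expression differs from $h_t=\mathcal L_t-f^*$ by at most $Ce_t^2$. The positive and negative parts of $h_t$ therefore satisfy
$$h_t^+\le C(d_t^2+e_t^2),\qquad h_t^-\le Ce_t(d_t+e_t)\le\tfrac\mu2d_t^2+Ce_t^2 .$$
The second estimate and (7) give
$$h_t^++\tfrac\mu2d_t^2\le h_{t-1}^++Ce_t^2. \tag{18}$$
The first estimate then gives $(1+\kappa)h_t^+\le h_{t-1}^++Ce_t^2$ for some $\kappa>0$. Taking square roots shows that $\sqrt{h_t^+}$ is summable. By (18), so is $d_t$. ∎

## 5. On the Scope of the Results

**The remaining case.** Theorem 8 leaves open the length of $x^t$ when $f$ is neither strongly convex nor piecewise linear-quadratic and some $v_j^t$ leaves and returns to zero infinitely often. Theorem 6 still gives convergence and the rate $o(\epsilon^{-4/3})$ there. Yuan and Ghanem (2016) assert finite length without this exception, but their KL argument discards the multiplier increments before summing. We have neither proved nor refuted that assertion in this case. A small change to the algorithm avoids it.

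**Corollary 9.** *From some iteration on, add to (S.2) the constraints $v_j=0$ for all $j$ with $v_j^{t-1}=0$. Then, for every finite convex $f$ and every $A$, a run with bounded $x^t$ has finite length and converges to a solution of (3). Lemma 2 still applies.*

**Proof.** The supports eventually decrease, so they become equal to a fixed set $T$. From then on the iteration is Algorithm 2 for the matrix $A_T$ and the sparsity level $|T|-(m-k)\ge0$, with constant support. Theorems 6 and 8(a) give finite length and the first and third conditions of (3).

The second condition follows from the third, because $\langle\pi^*\odot|Ax^*|,v\rangle$ is nonnegative on $\Omega$ and vanishes at $v^*$. Lemma 2 uses only $v^t\in\Omega$ and $\pi^t\ge\eta\mathbf 1$. ∎

**Applications.** The feature selection and trend filtering objectives of Yuan and Ghanem (2016) are strongly convex, so they violate the original Lipschitz assumption. Lemma 2 and Theorem 8(b) now give convergence with finite length for both, with no assumption on the iterates. Their segmented regression objective is piecewise linear, so its bounded runs fall under Theorem 8(c).

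**Meaning of the rates.** We count iterations in which the convex subproblems are solved exactly. Several methods in Section 2 use cheaper steps, so the exponents do not compare total work. The $O(\epsilon^{-2})$ bound has explicit constants, whereas the two faster rates are asymptotic for each run.

## 6. Conclusions

MPEC-ADM has bounded multipliers and converges to a KKT point whenever its primal iterates are bounded, for every finite convex objective, every matrix and every positive penalty parameter. MPEC-EPM also converges without the KL property. For full row rank, its limit is feasible once the penalty exceeds $\sqrt{k+1}\,L/\sigma(A)$, and the factor $\sqrt{k+1}$ is sharp. Whether the unmodified MPEC-ADM always has finite length remains open.
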